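# Does convexity make variational inference tractable? The query complexity of transitive variational families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured variational inference approximates a posterior by a distribution that factorizes along a prescribed graph. For log-concave posteriors, polynomial-time algorithms are known for product and star-shaped families, where the problem is convex once distributions are encoded by transport maps. This convexity holds on every transitive directed acyclic graph, which raises the question of whether all such families are tractable.

We settle this question. For posteriors on $\mathbb R^d$ with condition number $2\le\kappa\le d^c$, where $c>0$ is a small constant, and for inverse-polynomial accuracy, the worst-case query complexity over transitive graphs is $\exp(\Theta(\sqrt\kappa\log^2 d))$. This holds both for sampling the variational approximation and for estimating the optimal evidence lower bound. The upper bound requires no restriction on in-degree or depth. The lower bound holds on graphs with two layers. Hence a strongly convex variational problem can be superpolynomially harder than the inference problem it replaces, even when $\kappa=2$.

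## 1 Introduction

**Structured variational inference.** Variational inference replaces a posterior $\pi\propto e^{-V}$ by the closest member of a simpler family, in Kullback–Leibler divergence. Structured families retain some dependence between coordinates, as prescribed by a graph (Saul and Jordan, 1995). Their computational theory is recent. Jiang et al. (2025) gave a polynomial-time algorithm for product families when $V$ is smooth and strongly convex. Sheng et al. (2025) then asked, about structured variational inference (SVI):

> "Can we design a polynomial-time algorithm for solving the SVI problem with provable computational guarantees?"

They pose the question for tree graphs, answer it for stars under additional assumptions on $V$, and leave richer graphs open.

**Link with triangular transport maps.** Both algorithms write the members of the family as images of a fixed noise under monotone maps. These maps form a convex set, on which the objective is strongly convex. The same reformulation works whenever the graph is *transitive*, meaning that all ancestors of a node are its parents. This covers block mean-field families, hierarchies of any depth, and crossed designs in which local variables depend on overlapping sets of global ones.

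The resulting convex problem has functions of up to $d$ variables as unknowns, and discretizing them costs exponentially in the in-degree. This need not be a real obstacle: the complete graph has the largest in-degree, yet its solution is $\pi$, which can be sampled in polynomial time. We determine the actual cost. For bounded condition number it is quasi-polynomial in $d$, and no algorithm does better.

**Paper outline.** Section 2 states the problem and its convex form. Section 3 gives an algorithm for all transitive graphs (Theorem 3.3). Section 4 proves the matching lower bound (Theorem 4.4). Section 5 discusses scope and earlier work. Proofs are in the appendices.

### Basic notation

We write $[d]=\{1,\dots,d\}$ and $\mathcal L(X)$ for the law of $X$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the $L^2$ norm for the relevant probability measure. Both inner products are denoted by $\langle\cdot,\cdot\rangle$. The quadratic Wasserstein distance is $W_2$. The vector $U$ is uniform on $(0,1)^d$. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants unless stated otherwise.

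Nodes of a directed acyclic graph (DAG) are labelled in topological order. The parents of $i$ are $\mathrm{pa}(i)$, and $\mathrm{an}(i)$ consists of $i$ and its ancestors.

## 2 Structured families as sets of transport maps

This section introduces the variational problem, its convex form, and the two computational tasks that we study.

### 2.1 Problem setup

**Definition 2.1 (Transitive family).** A DAG $G$ on $[d]$ is *transitive* if $\mathrm{an}(i)=\mathrm{pa}(i)\cup\{i\}$ for every $i$. Its variational family $\mathcal P_G$ consists of all products of conditional densities
$$q(x)=\prod_{i=1}^d q_i(x_i\mid x_{\mathrm{pa}(i)}).$$

**Assumption 2.2.** The potential $V$ is $C^2$, with $\mathrm{Id}\preceq\nabla^2V\preceq\kappa\,\mathrm{Id}$, $V(0)=0$ and $\nabla V(0)=0$. We denote this class by $\mathcal V_\kappa$.

The objective is the negative evidence lower bound (ELBO),
$$\mathcal F(q)=\mathrm{KL}(q\,\|\,\pi)-\log\int e^{-V},\qquad \mathcal F^*=\inf_{q\in\mathcal P_G}\mathcal F(q).$$
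When $\mathcal F(q)$ is finite, $q$ has a finite second moment and $\mathcal F(q)=\int Vq+\int q\log q$.

### 2.2 Convex reformulation

For a non-decreasing $t\in L^2(0,1)$, set $h(t)=-\int_0^1\log t'$, where $t'$ is the almost-everywhere derivative. Set $h=+\infty$ on the rest of $L^2(0,1)$.

Let $\mathcal H$ be the subspace of maps $T\in L^2((0,1)^d;\mathbb R^d)$ such that $T_i$ depends only on $u_{\mathrm{an}(i)}$. We call the functions $T_i(u_{\mathrm{pa}(i)},\cdot)$ the *sections* of $T$, and define
$$\Psi(T)=\sum_{i=1}^d\mathbb E\,h\big(T_i(U_{\mathrm{pa}(i)},\cdot)\big),\qquad J(T)=\mathbb E\,V(T(U))+\Psi(T).$$

**Proposition 2.3 (Convex form).** *Let $G$ be transitive and $V\in\mathcal V_\kappa$.*

*(i) The map $T\mapsto\mathcal L(T(U))$ sends $\{T\in\mathcal H:J(T)<\infty\}$ onto $\{q\in\mathcal P_G:\mathcal F(q)<\infty\}$. On this domain, $\mathcal F(\mathcal L(T(U)))=J(T)$.*

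*(ii) The functional $J$ has a unique minimizer $T^*$. It satisfies $\|T^*\|^2\le d$ and*
$$\tfrac12\|T-T^*\|^2\le J(T)-\mathcal F^*\qquad\text{for all }T\in\mathcal H.\tag{1}$$

*In particular, $q^*=\mathcal L(T^*(U))$ is the unique minimizer of $\mathcal F$ over $\mathcal P_G$.*

This directly extends the star case of Sheng et al. (2025). It uses the conditional quantile construction of Rosenblatt (1952) and Knothe (1957). It also uses the fact that each variable of an acyclic structural model depends only on the noise of its ancestors; see De Lara and Ganassali (2025, Sections 3.3.1 and 4.2.3).

### 2.3 Two computational tasks

An algorithm knows $G$, $\kappa$ and an accuracy $\eta\in(0,1/2]$. It may be randomized and adaptive. A *query* at $x$ returns $V(x)$ and $\nabla V(x)$, and we count queries in the worst case.

**Definition 2.4 (Sampling and value problems).** An algorithm solves

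- $\mathsf{Sample}(\eta)$ if, for every $V\in\mathcal V_\kappa$, its output $\hat X$ satisfies $W_2^2(\mathcal L(\hat X),q^*)\le\eta^2d$;
- $\mathsf{Value}(\eta)$ if, for every $V\in\mathcal V_\kappa$, its output is within $\eta^2d$ of $\mathcal F^*$ with probability at least $2/3$.

Thus $\eta$ is an accuracy per coordinate, and $\eta=d^{-1/2}$ asks for total error one. By (1), drawing from any $q\in\mathcal P_G$ with $\mathcal F(q)\le\mathcal F^*+\eta^2d/2$ solves $\mathsf{Sample}(\eta)$. A lower bound for sampling therefore applies to every method that fits such a $q$ and can sample from it.

## 3 A quasi-polynomial algorithm

We first reduce the problem to one with finitely, but exponentially, many unknowns. We then solve it by an iteration whose output can be evaluated at one point without being stored.

### 3.1 Discretization

Fix an integer $N\ge2$. Write $u_i=(c_i+\nu_i)/N$, with *cell* $c_i\in\{0,\dots,N-1\}$ and *offset* $\nu_i\in[0,1)$. Let $\varphi_0=1$ and $\varphi_1(\nu)=\sqrt{12}(\nu-\frac12)$. Let $\mathcal H_N\subset\mathcal H$ be the space of maps
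$$T_i(u)=\sum_{r=0}^1\alpha_{i,r}(c_{\mathrm{an}(i)})\,\varphi_r(\nu_i),$$
and let $\bar T$ be the minimizer of $J$ on $\mathcal H_N$.

**Lemma 3.1 (Discretization error).** *We have $J(\bar T)\le\mathcal F^*+C\kappa dN^{-1/4}$.*

The proof uses monotonicity and Jensen's inequality. It needs no regularity of $T^*$.

### 3.2 A randomized splitting scheme

We alternate between the potential, which acts pointwise, and the entropy, which acts section by section. Let $\lambda=\kappa^{-1/2}$, let $M$ be a sample size, and put $\delta=M^{-1/2}$.

*Potential step.* For $z\in\mathbb R^d$, set
$$R(z)=2\operatorname*{argmin}_x\big\{\lambda V(x)+\tfrac12|x-z|^2\big\}-z.$$
The inner problem has condition number at most $\sqrt\kappa$, and its solution has norm at most $|z|$. Gradient descent from $0$ therefore computes $\hat R(z)$ with $|\hat R(z)-R(z)|\le\delta|z|$ in $O(\sqrt\kappa\log(2/\delta))$ queries.

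*Projection step.* The orthogonal projection $\Pi W$ of a map $W\in L^2$ onto $\mathcal H_N$ has coefficients
$$\alpha_{i,r}(c_{\mathrm{an}(i)})=\mathbb E\big[W_i(U)\varphi_r(\nu_i)\mid c_{\mathrm{an}(i)}\big].$$
Draw $M$ independent copies of $U$. To estimate a coefficient, overwrite their cells on $\mathrm{an}(i)$ by $c_{\mathrm{an}(i)}$, keep their offsets, and average the integrand. Using the same copies for all coefficients defines a random operator $\hat\Pi$ with values in $\mathcal H_N$.

*Entropy step.* Set
$$P(W)=\operatorname*{argmin}_{T\in\mathcal H_N}\big\{\lambda\Psi(T)+\tfrac12\|T-W\|^2\big\}.$$
For $W\in\mathcal H_N$, this splits into one convex program in $2N$ variables for each pair $(i,c_{\mathrm{pa}(i)})$. These programs do not involve $V$.

Starting from $Z_0=0$, with independent copies $\hat\Pi_s$ of $\hat\Pi$, iterate
$$W_s=\hat R\circ Z_s,\qquad Y_s=\hat\Pi_sW_s,\qquad T_s=P(Y_s),\qquad Z_{s+1}=2T_s-W_s.\tag{2}$$

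### 3.3 Guarantees

**Proposition 3.2 (Convergence).** *There are $N,M\le(\kappa/\eta)^C$ and $S\le C\sqrt\kappa\log(\kappa/\eta)$ such that*
$$\mathbb E\,J(T_S)\le\mathcal F^*+\eta^2d/50.$$

In particular, $T_S$ defines a member of $\mathcal P_G$ with nearly optimal ELBO. Evaluating an iterate at one point requires the previous iterate at only $1+dNM$ points. Unrolling this recursion gives our first main result.

**Theorem 3.3 (Upper bound).** *For every transitive DAG on $[d]$, every $\kappa\ge1$ and every $\eta\in(0,1/2]$, both $\mathsf{Sample}(\eta)$ and $\mathsf{Value}(\eta)$ can be solved with at most*
$$(d\kappa/\eta)^{C\sqrt\kappa\log(\kappa/\eta)}$$
*queries.*

A bound of the same form holds for the remaining work, counted in arithmetic operations and convex programs in $2N$ variables.

**Remark 3.4 (Bounded in-degree).** If all in-degrees are at most $\Delta$, each $T_s$ has at most $2dN^{\Delta+1}$ coefficients and can be stored. Evaluating $W_s$ then takes $s+1$ calls to $\hat R$, so $d(\kappa/\eta)^{O(\Delta+1)}$ queries solve $\mathsf{Sample}(\eta)$. For stars, this requires nothing beyond Assumption 2.2.

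## 4 When convex variational problems are hard

We now show that the exponent in Theorem 3.3 is necessary. The graph constraints turn a small quadratic form into an exponentially large linear system. We arrange for its solution to reveal a correlation that is hard to estimate.

### 4.1 A quadratic form on the crown graph

Let $m$ be a power of two and $k\ge2$. Put
$$I=\{0,\dots,k\}\times[m]\times\{+,-\},\qquad n=|I|=2m(k+1).$$
The *crown graph* has sources $(\xi_i)_{i\in I}$, sinks $(x_i)_{i\in I}$, and an arrow $\xi_i\to x_{i'}$ whenever $i\ne i'$. It has no directed path of length two, so it is transitive.

Group the sinks into vectors $x_l^\pm\in\mathbb R^m$. Let $H$ be an orthogonal matrix with entries $\pm m^{-1/2}$. Define a symmetric matrix $K$ by
$$x^\top Kx=\frac54|x|^2+\frac\kappa{16}\sum_{l=0}^{k-1}\big|(x_{l+1}^++x_{l+1}^-)-H(x_l^+-x_l^-)\big|^2.$$
The sum is at most $4|x|^2$. Hence, for $\kappa\ge2$, the spectrum of $K$ lies in $[\frac54,\kappa-\frac14]$.

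Let $\xi\sim\mathcal N(0,\frac45\mathrm{Id})$. Let $\mathcal A$ be the space of square-integrable maps $y(\xi)\in\mathbb R^I$ such that $y_i$ does not depend on $\xi_i$. For a square-integrable $f(\xi)\in\mathbb R^I$, define the *response*
$$Lf=\operatorname*{argmin}_{y\in\mathcal A}\big\{\tfrac12\mathbb E[y^\top Ky]-\langle f,y\rangle\big\}.$$
The operator $L$ is linear with norm at most one, and it satisfies
$$\mathbb E\big[(KLf-f)_i\mid\xi_{-i}\big]=0\qquad\text{for all }i\in I.\tag{3}$$

Let $\mathcal O$ be the space of real functions of $\operatorname{sign}(\xi)$ that change sign whenever both coordinates of a pair $(l,j,\pm)$ are flipped. Let $\mathsf F_{l,j}$ act on $\mathcal O$ by flipping the coordinate $(l,j,+)$. The operators
$$D_l=\operatorname{diag}(\mathsf F_{l,1},\dots,\mathsf F_{l,m}),\qquad O_l=HD_l$$
are orthogonal on $\mathcal O^m$. The $(1,1)$ entry of $O_{k-1}\cdots O_0$ is an operator on $\mathcal O$ of norm at most one, equal to
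$$\Gamma=m^{-k/2}\sum_{j_1,\dots,j_{k-1}\in[m]}\pm\,\mathsf F_{k-1,j_{k-1}}\cdots\mathsf F_{1,j_1}\mathsf F_{0,1}.\tag{4}$$
For $\sigma,\sigma'\in\mathcal O$ with values in $\{-1,1\}$, we write
$$\operatorname{cor}(\sigma,\sigma')=\langle\sigma',\Gamma\sigma\rangle\in[-1,1].$$
Finally, let $v,v'\in\mathbb R^I$ be the indicator vectors of the pairs $(0,1,\pm)$ and $(k,1,\pm)$.

**Lemma 4.1 (Response of the crown).** *There are numbers $g_0,g_k\in(0,1]$, depending only on $k$ and $\kappa$, with $g_k\ge e^{-5k/\sqrt\kappa}/n$, such that $f=\sigma v+\sigma'v'$ satisfies*
$$\langle\sigma v,Lf\rangle=\langle\sigma'v',Lf\rangle=g_0+g_k\operatorname{cor}(\sigma,\sigma').$$

Each additional layer multiplies the number of terms in (4) by $m$, but attenuates the signal only by a factor $1-O(\kappa^{-1/2})$.

### 4.2 A hard estimation problem

The next lemma follows the Gaussian argument used for the Forrelation problem (Aaronson, 2010; Aaronson and Ambainis, 2018). We include a full proof.

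**Lemma 4.2 (Estimating the correlation).** *Suppose that a randomized algorithm reads at most $Q$ values of $\sigma$ and $\sigma'$. Suppose that, for every pair $(\sigma,\sigma')$, its output $Y$ satisfies*
$$|\mathbb EY-\operatorname{cor}(\sigma,\sigma')|\le\frac1{8m},\qquad\mathbb EY^2\le B.$$
*Then $Q^3\ge m^{k-2}/(5400B)$.*

### 4.3 From correlations to log-concave posteriors

Let $p$ be large and $2\le\kappa\le\sqrt p$. Take $m$ to be the largest power of two not exceeding $\sqrt p$, and set
$$k=\lfloor\tfrac15\sqrt\kappa\log p\rfloor,\qquad\tau=p^{-7},\qquad\theta=p^{-16}.$$
Then $n\le p$ and $g_k\ge p^{-2}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals one outside $[-1,1]$. Define
$$b(\xi)=\sigma(\operatorname{sign}\xi)\prod_{i\in I}\chi(\xi_i/\tau),$$
and define $b'$ from $\sigma'$ in the same way. Our potential is
$$V_{\sigma,\sigma'}(\xi,x)=\frac58|\xi|^2+\frac12x^\top Kx-\theta\,b(\xi)\sin(\theta\langle v,x\rangle)-\theta\,b'(\xi)\sin(\theta\langle v',x\rangle).\tag{5}$$
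A query to it can be answered from one value of $\sigma$ and one value of $\sigma'$.

**Proposition 4.3 (The optimum reveals the correlation).** *For $p$ larger than an absolute constant, the following hold on the crown graph.*

*(i) The potential $V_{\sigma,\sigma'}$ belongs to $\mathcal V_\kappa$.*

*(ii) For a number $J_0$ independent of $(\sigma,\sigma')$,*
$$\mathcal F^*=J_0-\theta^4\big(g_0+g_k\operatorname{cor}(\sigma,\sigma')+O(p^{-3})\big).$$

*(iii) If $W_2(\mathcal L(\hat\xi,\hat x),q^*)\le\theta^3$, then $b'(\hat\xi)\langle v',\hat x\rangle$ has second moment $O(1)$ and mean*
$$\theta^2\big(g_0+g_k\operatorname{cor}(\sigma,\sigma')+O(p^{-3})\big).$$

Taking many disjoint copies amplifies these small effects and gives our second main result.

**Theorem 4.4 (Lower bound).** *Fix $a\in(0,1/2]$. There is $c_a>0$ such that the following holds for all sufficiently large $d$ and all $2\le\kappa\le d^{a/100}$. There is a transitive DAG on $[d]$, with no directed path of length two, on which every algorithm for $\mathsf{Sample}(d^{-a})$ or for $\mathsf{Value}(d^{-a})$ needs at least*
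$$\exp\big(c_a\sqrt\kappa\log^2d\big)$$
*queries. This remains true if a query to a smooth potential returns all its derivatives.*

Combining Theorems 3.3 and 4.4 determines the complexity up to the constant in the exponent.

**Corollary 4.5 (Query complexity).** *In the range of Theorem 4.4, the worst-case query complexity of either task over transitive DAGs is $\exp(\Theta_a(\sqrt\kappa\log^2d))$.*

### 4.4 Take home message: convexity is not enough

Take $a=1/2$ and $\kappa=2$. Estimating the optimal ELBO within an additive error of one then requires $d^{\Omega(\log d)}$ queries. For $\kappa=d^{1/200}$, it requires at least $\exp(d^{1/400})$. For the same posteriors, polynomially many queries suffice to sample $\pi$ (Durmus and Moulines, 2019) and to estimate the log-evidence (Ge et al., 2020).

| Problem | Queries |
|---|---|
| Sampling $\pi$, or estimating $\log\int e^{-V}$ | polynomial (known) |
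| Sampling $q^*$, transitive graph of in-degree at most $\Delta$ | $d(\kappa/\eta)^{O(\Delta+1)}$ |
| Either task, any transitive graph, $\kappa$ and $\eta$ fixed | polynomial in $d$ |
| Either task, worst transitive graph, $\eta=d^{-a}$ | $\exp(\Theta_a(\sqrt\kappa\log^2d))$ |

*Table 1: Query complexity of inference and of its variational approximation.*

## 5 Further discussions

### 5.1 On the scope of the results

The lower bound is unconditional, and it concerns the worst transitive graph. Particular graphs can be much easier, as Remark 3.4 and the complete graph show. We have not optimized the constants, so the separation is asymptotic. Neither theorem covers non-transitive families, such as long Markov chains.

### 5.2 Related works

Guarantees for log-concave variational inference are available for Gaussian families (Lambert et al., 2022), product families (Arnese and Lacker, 2024; Lavenant and Zanella, 2024; Jiang et al., 2025), stars (Sheng et al., 2025) and radial families (Ghafourpour et al., 2026). Sheng et al. is the closest work. We know of no earlier subexponential algorithm for general transitive graphs, and of no earlier superpolynomial lower bound for them. The link between nested information and convexity is classical in team decision theory (Radner, 1962; Ho and Chu, 1972).

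Iteration (2) is an inexact Peaceman–Rachford splitting (Lions and Mercier, 1979), with the step size of Giselsson and Boyd (2017). Separating a pointwise cost from measurability constraints is the principle of progressive hedging (Rockafellar and Wets, 1991). Evaluating iterates by recursive simulation appears in sparse sampling (Kearns et al., 2002) and in first-order methods for multistage problems (Cetin et al., 2025; Zhang and Jaillet, 2025).

Besides Forrelation, the lower bound borrows two devices. One is the encoding of a product of orthogonal operators in a linear system (Harrow et al., 2009). The other is the chain quadratic of convex optimization (Nesterov, 2004). Andoni et al. (2019) and Montanaro and Shao (2024) prove related query lower bounds when the input is itself a very large sparse system. Here the input is a small perturbation of a known Gaussian in $\mathbb R^d$, and the large system is created by the variational family.

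### 5.3 Open questions

The hard instances use overlapping parent sets. We do not know whether transitive closures of forests of unbounded depth admit polynomial-time algorithms. It would also be useful to identify a graph parameter that governs the complexity of each individual transitive family.

## 6 Conclusion

On transitive graphs, log-concave variational inference is a strongly convex problem over triangular transport maps. We showed that it can be solved without exponential dependence on the in-degree, and that the resulting bound $\exp(O(\sqrt\kappa\log^2d))$ is optimal up to the constant in the exponent. The polynomial guarantees known for products and stars therefore do not follow from convexity alone.

## References

- S. Aaronson. BQP and the polynomial hierarchy. *STOC*, 2010.
- S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *SIAM J. Comput.*, 2018.
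- A. Andoni, R. Krauthgamer and Y. Pogrow. On solving linear systems in sublinear time. *ITCS*, 2019.
- M. Arnese and D. Lacker. Convergence of coordinate ascent variational inference for log-concave measures via optimal transport. Preprint, 2024.
- S. Cetin, Y. Chen and D. A. Goldberg. Online stochastic packing with general correlations. Preprint, 2025.
- L. De Lara and L. Ganassali. What is a good matching of probability measures? A counterfactual lens on transport maps. arXiv:2509.16027, 2025.
- A. Durmus and É. Moulines. High-dimensional Bayesian inference via the unadjusted Langevin algorithm. *Bernoulli*, 2019.
- R. Ge, H. Lee and J. Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. *STOC*, 2020.
- L. Ghafourpour, S. Chewi, A. Figalli and A.-A. Pooladian. Variational inference via radial transport. arXiv:2602.17525, 2026.
- P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control*, 2017.
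- A. Harrow, A. Hassidim and S. Lloyd. Quantum algorithm for linear systems of equations. *Phys. Rev. Lett.*, 2009.
- Y.-C. Ho and K.-C. Chu. Team decision theory and information structures in optimal control problems, Part I. *IEEE Trans. Automat. Control*, 1972.
- Y. Jiang, S. Chewi and A.-A. Pooladian. Algorithms for mean-field variational inference via polyhedral optimization in the Wasserstein space. arXiv:2312.02849, version of 2025.
- M. Kearns, Y. Mansour and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- H. Knothe. Contributions to the theory of convex bodies. *Michigan Math. J.*, 1957.
- M. Lambert, S. Chewi, F. Bach, S. Bonnabel and P. Rigollet. Variational inference via Wasserstein gradient flows. *NeurIPS*, 2022.
- H. Lavenant and G. Zanella. Convergence rate of random scan coordinate ascent variational inference under log-concavity. *SIAM J. Optim.*, 2024.
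- P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 1979.
- A. Montanaro and C. Shao. Quantum and classical query complexities of functions of matrices. *STOC*, 2024.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- R. Radner. Team decision problems. *Ann. Math. Statist.*, 1962.
- R. T. Rockafellar and R. J.-B. Wets. Scenarios and policy aggregation in optimization under uncertainty. *Math. Oper. Res.*, 1991.
- M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.*, 1952.
- L. Saul and M. Jordan. Exploiting tractable substructures in intractable networks. *NeurIPS*, 1995.
- S. Sheng, B. Wu, B. Zhu, S. Chewi and A.-A. Pooladian. Theory and computation for structured variational inference. arXiv:2511.09897, 2025.
- J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. Preprint, 2025.

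## A Proofs of Section 2

We first recall some one-dimensional facts. For a non-decreasing $t\in L^2(0,1)$, Stieltjes integration by parts gives
$$\int_0^1u(1-u)t'(u)\,du\le\int_0^1(2u-1)t(u)\,du\le\|t\|.\tag{6}$$
Hence the positive part of $\log t'$ is integrable, and $h$ is well defined.

The law with quantile function $t$ has a density $\mu$ if and only if $t'>0$ almost everywhere. In that case $\mu(t(u))t'(u)=1$ almost everywhere. So $h(t)=\int\mu\log\mu$, with the value $+\infty$ when there is no density.

The functional $h$ is convex by its definition. It is lower semicontinuous on $L^2$, because negative entropy is lower semicontinuous for $W_2$. Comparison with the standard Gaussian gives
$$h(t)\ge-1-\tfrac12\|t\|^2.\tag{7}$$

**Proof of Proposition 2.3.** *Item (i).* Let $J(T)<\infty$ and $X=T(U)$. Almost every section is strictly increasing and generates a law with a density. Thus, almost surely,
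$$U_i=\int_0^1\mathbf 1\{T_i(U_{\mathrm{pa}(i)},s)\le X_i\}\,ds.$$
By transitivity, $\mathrm{pa}(i)$ contains the parents of each of its elements. Induction along the topological order shows that $U_{\mathrm{pa}(i)}$ is a measurable function of $X_{\mathrm{pa}(i)}$.

Given $U_1,\dots,U_{i-1}$, the variable $X_i$ has quantile function $T_i(U_{\mathrm{pa}(i)},\cdot)$. This law is a function of $X_{\mathrm{pa}(i)}$, so it is also the law of $X_i$ given $X_1,\dots,X_{i-1}$. Therefore $\mathcal L(X)\in\mathcal P_G$. The chain rule for entropy gives $\mathcal F(\mathcal L(X))=J(T)$.

Conversely, let $q\in\mathcal P_G$ with $\mathcal F(q)<\infty$. Define $T_i(u)$ recursively as the quantile of order $u_i$ of $q_i(\cdot\mid T_{\mathrm{pa}(i)}(u))$. Then $T(U)\sim q$ and $T_i$ depends only on $u_{\mathrm{an}(i)}$. Hence $T\in\mathcal H$, and the chain rule again gives $J(T)=\mathcal F(q)$.

*Item (ii).* The functional $J$ is $1$-strongly convex and finite at the identity. It is also lower semicontinuous. Indeed, a convergent sequence in $\mathcal H$ has a subsequence whose sections converge almost everywhere in $L^2(0,1)$, and Fatou's lemma applies by (7). This gives existence, uniqueness and (1).

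Since $\Psi(sT)=\Psi(T)-d\log s$, differentiating $J(sT^*)$ at $s=1$ gives $\langle\nabla V(T^*),T^*\rangle=d$. The left side is at least $\|T^*\|^2$. ∎

## B Proofs of Section 3

**Proof of Lemma 3.1.** Put $\epsilon=N^{-1/4}$.

*One section.* Let $h(t)<\infty$, and let $y_1<\dots<y_N$ be the averages of $t$ over the successive cells. Set $w_l=\min(y_{l+1}-y_l,\epsilon)$ for $l<N$, and $w_N=\epsilon$. On the $l$-th cell, define $\tilde t=y_l+w_l\nu$, where $\nu$ is the offset. This function is non-decreasing and stays within $\epsilon$ of the cell averages. We claim that
$$h(\tilde t)\le h(t)+C\epsilon(1+\|t\|).\tag{8}$$

We have $h(\tilde t)=-\frac1N\sum_l\log(Nw_l)$. Moreover $Nw_N\ge1$, and $\log\frac{y_{l+1}-y_l}{w_l}\le\frac{y_{l+1}-y_l}{\epsilon}$. Therefore
$$h(\tilde t)\le-\frac1N\sum_{l<N}\log\big(N(y_{l+1}-y_l)\big)+\frac{y_N-y_1}{N\epsilon}.$$
Since $|y_l|\le\sqrt N\|t\|$, the last term is at most $2\epsilon\|t\|$.

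Let $\Lambda_l(u)=(1-|Nu-l|)_+$. Monotonicity gives $N(y_{l+1}-y_l)\ge N\int\Lambda_lt'$. As $N\Lambda_l$ is a probability density, Jensen's inequality yields
$$-\frac1N\sum_{l<N}\log\big(N(y_{l+1}-y_l)\big)\le h(t)+\int\omega\log t',\qquad\omega=1-\sum_{l=1}^{N-1}\Lambda_l.$$
The function $\omega$ takes values in $[0,1]$ and vanishes outside the two extreme cells. Also,
$$\log t'\le\frac{u(1-u)t'}N+\log\frac N{u(1-u)}.$$
By (6), $\int\omega\log t'\le(\|t\|+C\log N)/N$. This proves (8).

*All sections.* For each $(i,c_{\mathrm{pa}(i)})$, let $t$ be the average of the sections of $T_i^*$ over the parent cell $c_{\mathrm{pa}(i)}$. The corresponding functions $\tilde t$ define a map $\tilde T\in\mathcal H_N$. Jensen's inequality for $h$, together with (8) and $\|T^*\|\le\sqrt d$, gives
$$\Psi(\tilde T)\le\Psi(T^*)+C\epsilon d.$$

Let $Y=\mathbb E[T^*\mid c_1,\dots,c_d]$. Since $T_i^*$ depends only on $u_{\mathrm{an}(i)}$, the values of $Y_i$ are exactly the cell averages used above. Hence $\|\tilde T-Y\|\le\epsilon\sqrt d$. Smoothness of $V$ and Jensen's inequality give
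$$\mathbb EV(\tilde T)\le\mathbb EV(Y)+\kappa\|Y\|\epsilon\sqrt d+\tfrac12\kappa\epsilon^2d\le\mathbb EV(T^*)+2\kappa\epsilon d.$$
Adding the two bounds concludes the proof. ∎

**Proof of Proposition 3.2.** By Lemma 3.1, choose $N=O(\kappa^4\eta^{-8})$ such that $J(\bar T)-\mathcal F^*\le\eta^2d/100$. By (1), $\|\bar T\|\le2\sqrt d$.

*The exact iteration.* The Jacobian of $R$ is symmetric, with eigenvalues $(1-\lambda s)/(1+\lambda s)$ for $s\in[1,\kappa]$. So $R$ is $(1-\lambda)$-Lipschitz, and $R(0)=0$. Since $P$ is the proximal map of a closed convex function, both $P$ and $2P-\mathrm{Id}$ are $1$-Lipschitz. Also $P=P\circ\Pi$.

Set $\bar Z=\bar T+\lambda\nabla V(\bar T)$ and $\bar W=\bar T-\lambda\nabla V(\bar T)$. The definition of $R$ and the optimality of $\bar T$ give
$$R\circ\bar Z=\bar W,\qquad P(\bar W)=\bar T,\qquad2P(\bar W)-\bar W=\bar Z.$$
Moreover $\|\bar Z\|\le4\sqrt{\kappa d}$.

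*The errors.* The estimated coefficients are unbiased, and $\varphi_0^2+\varphi_1^2\le4$. Summing their variances gives, for fixed $W$,
$$\mathbb E\|\hat\Pi W-\Pi W\|^2\le4\delta^2\|W\|^2.$$
Furthermore, $\|W_s\|\le2\|Z_s\|$ and
$$\|W_s-\bar W\|\le(1-\lambda)\|Z_s-\bar Z\|+\delta\|Z_s\|.$$
Both $\|Z_{s+1}-\bar Z\|$ and $e_s:=\|Y_s-\Pi\bar W\|$ are at most $\|W_s-\bar W\|+2\|Y_s-\Pi W_s\|$.

Write $a_s=(\mathbb E\|Z_s-\bar Z\|^2)^{1/2}$. For $\delta\le\lambda/18$, we obtain
$$\max\{a_{s+1},(\mathbb Ee_s^2)^{1/2}\}\le(1-\lambda)a_s+9\delta(a_s+\|\bar Z\|)\le(1-\tfrac\lambda2)a_s+9\delta\|\bar Z\|.$$
Since $a_0=\|\bar Z\|$, it follows that
$$(\mathbb Ee_S^2)^{1/2}\le4\sqrt{\kappa d}\,\big(\exp(-\lambda S/2)+18\delta/\lambda\big).\tag{9}$$

*The objective.* Let $D=T_S-\bar T\in\mathcal H_N$, so that $\|D\|\le e_S$. The map $(Y_S-T_S)/\lambda$ is a subgradient at $T_S$ of $\Psi$ restricted to $\mathcal H_N$. Convexity gives
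$$J(T_S)-J(\bar T)\le\big\langle\nabla V(T_S)+(Y_S-T_S)/\lambda,\,D\big\rangle.$$
Subtracting $\nabla V(\bar T)+(\bar W-\bar T)/\lambda=0$ turns the right side into
$$\langle\nabla V(T_S)-\nabla V(\bar T),D\rangle+\lambda^{-1}\langle Y_S-\Pi\bar W-D,D\rangle\le2\kappa e_S^2.$$
By (9), suitable choices $S=O(\sqrt\kappa\log(\kappa/\eta))$ and $M=O(\kappa^3\eta^{-2})$ make its expectation at most $\eta^2d/100$. ∎

**Proof of Theorem 3.3.** Draw and store the samples that define $\hat\Pi_0,\dots,\hat\Pi_S$.

Fix a point $u$. The $d$ sections of $T_s$ through $u$ are determined by the corresponding sections of $Y_s$. These require $dNM$ evaluations of $W_s$. One further evaluation gives $Z_{s+1}(u)$. Each evaluation of $W_s$ requires one evaluation of $Z_s$ and one call to $\hat R$. Hence the sections of $T_S$ through $u$ cost at most $(2+dNM)^{S+1}$ calls to $\hat R$, which is within the stated bound.

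*Sampling.* Output $T_S(U)$ for an independent $U$, and couple it with $T^*(U)$. By (1) and Proposition 3.2, the squared Wasserstein error is at most $\eta^2d/25$.

*Value.* By Markov's inequality, $0\le J(T_S)-\mathcal F^*\le\eta^2d/2$ with probability at least $24/25$. Given $T_S$, the number $J(T_S)$ is the mean of
$$V(T_S(U))+\sum_ih\big((T_S)_i(U_{\mathrm{pa}(i)},\cdot)\big),\tag{10}$$
which we can evaluate. It remains to bound this variable.

Let $y$ be a section of $Y_s$ and $t$ the corresponding section of $T_s$. Then $\|y\|\le2\sup|W_s|\le4\sup|Z_s|$. The proximal map $y\mapsto t$ is $1$-Lipschitz. By the dilation argument of Proposition 2.3, its value at $0$ has squared norm $\lambda\le1$. Thus $\|t\|\le1+\|y\|$. Since $t$ is affine on each cell, $\sup|t|\le2\sqrt N\|t\|$. Consequently,
$$\sup|Z_{s+1}|\le C\sqrt{dN}\,(1+\sup|Z_s|).$$

Comparing $t$ with the identity function in the proximal problem, and using (7), also gives $|h(t)|\le2\sqrt\kappa(1+\|y\|)^2$. So (10) is bounded in absolute value by $(d\kappa/\eta)^{O(S)}$. By Chebyshev's inequality, an average of $(d\kappa/\eta)^{O(S)}$ independent evaluations is within $\eta^2d/2$ of $J(T_S)$ with probability at least $9/10$. ∎

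## C Proofs of Section 4

**Proof of Lemma 4.1.** The orthogonal projection onto $\mathcal O^I$ conditions on the signs and then antisymmetrizes in each pair. It commutes with $K$, preserves $\mathcal A$ and fixes $f$. Therefore $Lf\in\mathcal A\cap\mathcal O^I$.

On $\mathcal O$, flipping the coordinate $(l,j,-)$ acts as $-\mathsf F_{l,j}$. Hence $y\in\mathcal O^I$ belongs to $\mathcal A$ if and only if $D_ly_l^\pm=\pm y_l^\pm$ for all $l$. The two eigenspaces of $D_l$ are orthogonal and span $\mathcal O^m$. It follows that $w_l=y_l^++y_l^-$ ranges freely over $\mathcal O^m$, and
$$y_l^+-y_l^-=D_lw_l,\qquad\|y\|^2=\sum_l\|w_l\|^2.$$

Substitute $w_l=O_{l-1}\cdots O_0z_l$. Let $\mathbf e_1$ be the first basis vector of $\mathbb R^m$, and put $\phi=\sigma\mathbf e_1$ and $\phi'=(O_{k-1}\cdots O_0)^\top(\sigma'\mathbf e_1)$. The objective defining $Lf$ becomes
$$\frac58\sum_{l=0}^k\|z_l\|^2+\frac\kappa{32}\sum_{l=0}^{k-1}\|z_{l+1}-z_l\|^2-\langle\phi,z_0\rangle-\langle\phi',z_k\rangle.$$

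Let $\mathsf L$ be the Laplacian matrix of the path $\{0,\dots,k\}$. Let $(g_l)$ be the column of $(\frac54\mathrm{Id}+\frac\kappa{16}\mathsf L)^{-1}$ indexed by $0$. By the symmetry of the path, the minimizer is $z_l=g_l\phi+g_{k-l}\phi'$. The two inner products in the lemma are $\langle\phi,z_0\rangle$ and $\langle\phi',z_k\rangle$. Since $\|\phi\|=\|\phi'\|=1$ and $\langle\phi,\phi'\rangle=\operatorname{cor}(\sigma,\sigma')$, both have the stated value.

The equations at $l=1,\dots,k$ show that $g_l$ is proportional to $\cosh(\beta(k+\frac12-l))$, where $\beta>0$ and $\cosh\beta=1+10/\kappa$. In particular $\beta\le5/\sqrt\kappa$. Summing all the equations gives $\sum_lg_l=4/5$. So the $g_l$ are positive and decreasing, $g_0\ge\frac4{5(k+1)}\ge\frac1n$, and $g_k\ge e^{-\beta k}g_0$. ∎

**Proof of Lemma 4.2.** A function in $\mathcal O$ is freely determined by its values on the sign vectors whose coordinates $(l,j,-)$ all equal $+1$. Every other value is a known sign times one of these. In this representation, (4) shows that each row of $\Gamma$ has exactly $m^{k-1}$ nonzero entries, all equal to $\pm m^{-k/2}$.

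Take $\sigma=\operatorname{sign}\gamma$ and $\sigma'=\operatorname{sign}\gamma'$, where $(\gamma,\gamma')$ is a centered Gaussian vector. Under $\mathbb P_0$, its covariance is the identity. Under $\mathbb P_1$, it is
$$\begin{pmatrix}\mathrm{Id}&\Gamma^\top/2\\ \Gamma/2&\mathrm{Id}\end{pmatrix}\succeq\tfrac12\mathrm{Id}.$$
The signs of two standard Gaussians with correlation $s$ have correlation $\frac2\pi\arcsin s$. Therefore $\mathbb E_0\operatorname{cor}=0$ and $\mathbb E_1\operatorname{cor}\ge\frac1{\pi m}$. The bias assumption gives
$$\mathbb E_1Y-\mathbb E_0Y\ge\frac1{\pi m}-\frac1{4m}\ge\frac1{15m}.\tag{11}$$

Give the algorithm the Gaussian coordinates instead of their signs. We may assume that it reads exactly $Q$ distinct coordinates. Condition on its internal randomness and on the vector $y$ of previous answers.

Under $\mathbb P_0$, the next answer is $\mathcal N(0,1)$. Under $\mathbb P_1$, it is $\mathcal N(\mu,s^2)$ with
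$$\mu=c^\top\Sigma^{-1}y,\qquad s^2=1-c^\top\Sigma^{-1}c\in[\tfrac12,1].$$
Here $\Sigma\succeq\frac12\mathrm{Id}$ is the covariance matrix of the coordinates already read. The vector $c$ holds their covariances with the new coordinate, so $|c|^2\le Qm^{-k}$. Hence
$$\mathrm{KL}\big(\mathcal N(0,1)\,\|\,\mathcal N(\mu,s^2)\big)\le(1-s^2)+\mu^2\le Qm^{-k}(2+4|y|^2).$$
Since $\mathbb E_0|y|^2\le Q$, the chain rule bounds the divergence between the two laws of the transcript by $6Q^3m^{-k}$.

Let $p_0,p_1$ be the densities of these laws, internal randomness included. We have $\int(\sqrt{p_1}-\sqrt{p_0})^2\le\mathrm{KL}(p_0\,\|\,p_1)$. The Cauchy–Schwarz inequality then gives
$$(\mathbb E_1Y-\mathbb E_0Y)^2\le\int Y^2(\sqrt{p_1}+\sqrt{p_0})^2\int(\sqrt{p_1}-\sqrt{p_0})^2\le24BQ^3m^{-k}.$$
Comparing with (11) concludes the proof. ∎

**Proof of Proposition 4.3.** *Item (i).* The functions $b,b'$ are smooth, bounded by one, and zero near the origin. Their gradients have norm $O(\sqrt n/\tau)=O(p^8)$. Their Hessians have operator norm $O(n/\tau^2)=O(p^{15})$.

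So the last two terms of (5) have a Hessian of norm $O(1/p)\le\frac14$. The quadratic part has spectrum in $[\frac54,\kappa-\frac14]$. This proves (i).

*An approximate minimizer.* Let $f=\sigma v+\sigma'v'$, $\tilde f=bv+b'v'$ and $y=L\tilde f$. Then $\|y\|\le2$. The maps $f$ and $\tilde f$ agree unless some $|\xi_i|\le\tau$, so
$$\|\tilde f-f\|=O(\sqrt{n\tau})=O(p^{-3}).$$
Writing $g=g_0+g_k\operatorname{cor}(\sigma,\sigma')$, Lemma 4.1 gives
$$\langle bv,y\rangle=g+O(p^{-3}),\qquad\langle b'v',y\rangle=g+O(p^{-3}).\tag{12}$$

Apply the standard normal quantile function to the uniform noises. This gives independent standard Gaussians $\zeta_i'$ at the sources and $\zeta_i$ at the sinks. Define $T^\circ\in\mathcal H$ by
$$\xi_i=\sqrt{4/5}\,\zeta_i',\qquad x_i=\theta^2y_i(\xi)+K_{ii}^{-1/2}\zeta_i.$$
Then $\langle v,x\rangle$ and $\langle v',x\rangle$ have $L^2$ norm $O(1)$. For some constant $s_v\in[0,1]$,
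$$\mathbb E[\sin(\theta\langle v,x\rangle)\mid\xi]=e^{-s_v\theta^2}\sin(\theta^3\langle v,y\rangle),\tag{13}$$
and likewise for $v'$.

Each section of $T^\circ$ has the form $t^\circ=\mu+sz$, where $z$ is the standard normal quantile function. For a non-decreasing $t\in L^2$, Gaussian integration by parts gives $\int t'/(t^\circ)'\le\langle z/s,t\rangle$. Also $\langle z/s,t^\circ\rangle=1$. Using $-\log w\ge1-w$, we obtain
$$h(t)\ge h(t^\circ)-\langle z/s,t-t^\circ\rangle.$$
Together with the strong convexity of $V$, this yields, for all $T\in\mathcal H$,
$$J(T)\ge J(T^\circ)+\langle\Xi,T-T^\circ\rangle+\tfrac12\|T-T^\circ\|^2.\tag{14}$$
Here $\Xi$ is the projection of $\nabla V(T^\circ)$ onto $\mathcal H$, minus the vector of the terms $z/s$. We bound its two groups of components.

- At a source, $z/s=\frac54\xi_i$ cancels the quadratic part. What remains is $-\theta\,\mathbb E[\partial_ib\,\sin(\theta\langle v,x\rangle)\mid\xi_i]$ and its primed analogue. By (13), these components have total norm $O(\theta^4p^8)=O(\theta^3)$.
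- At a sink, $\mathbb E[(Kx)_i\mid\xi_{-i},\zeta_i]=K_{ii}^{1/2}\zeta_i+\theta^2\mathbb E[\tilde f_i\mid\xi_{-i}]$ by (3), and $z/s=K_{ii}^{1/2}\zeta_i$. What remains is $\theta^2v_i\,\mathbb E[b\,(1-\cos(\theta\langle v,x\rangle))\mid\xi_{-i},\zeta_i]$ and its primed analogue. Since $|1-\cos w|\le|w|$, these components have total norm $O(\theta^3)$.

Thus $\|\Xi\|=O(\theta^3)$. By (14) and (1),
$$0\le J(T^\circ)-\mathcal F^*\le\tfrac12\|\Xi\|^2=O(\theta^6),\qquad\|T^\circ-T^*\|=O(\theta^3).\tag{15}$$

*Item (ii).* Let $J_0$ be the value of $J(T^\circ)$ when $\theta$ is replaced by $0$ in both $V$ and $T^\circ$. Shifting sections does not change $\Psi$. By (3), $\mathbb E[y^\top Ky]=\langle\tilde f,y\rangle$. Using (13) and $|\sin w-w|\le w^2$, we find
$$J(T^\circ)=J_0+\tfrac12\theta^4\langle\tilde f,y\rangle-\theta^4\langle\tilde f,y\rangle+O(\theta^6).$$
The claim follows from (12) and (15).

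*Item (iii).* By (15), we can couple $(\hat\xi,\hat x)$ with $(\xi,x)=T^\circ(U)$ at $L^2$ distance $O(\theta^3)$. This gives the bound on the second moment. Since $b'$ is bounded by one and $O(p^8)$-Lipschitz, the Cauchy–Schwarz inequality gives
$$\big|\mathbb E[b'(\hat\xi)\langle v',\hat x\rangle]-\mathbb E[b'(\xi)\langle v',x\rangle]\big|=O(\theta^3p^8)=O(\theta^2p^{-8}).$$
Finally, $\mathbb E[b'(\xi)\langle v',x\rangle]=\theta^2\langle b'v',y\rangle$, and (12) applies. ∎

**Proof of Theorem 4.4.** Let $\eta=d^{-a}$ and $p=d^{a/50}$, so that $\eta^2=p^{-100}$ and $\kappa\le\sqrt p$. Let $G$ consist of $r=\lfloor d/(2n)\rfloor\ge d/(4p)$ disjoint crown graphs, completed by isolated nodes.

Put the same potential $V_{\sigma,\sigma'}$ on every crown, and $x^2/2$ on every isolated node. The sum belongs to $\mathcal V_\kappa$. A query to it, of any order, can be answered from at most $2r\le d$ values of $\sigma$ and $\sigma'$.

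Members of $\mathcal P_G$ are products over the components of $G$. So the minimizer is the product of the componentwise minimizers, and the optimal values add. For large $d$,
$$\eta^2d/r\le4p^{-99}\le\theta^6.\tag{16}$$
Suppose that an algorithm solves one of the two tasks with $Q$ queries.

*Sampling.* Let $(\hat\xi,\hat x)$ be its output restricted to a uniformly chosen crown. By (16), Proposition 4.3(iii) applies. One more value of $\sigma'$ suffices to compute
$$Y=\frac{\theta^{-2}b'(\hat\xi)\langle v',\hat x\rangle-g_0}{g_k}.$$
Since $g_k\ge p^{-2}$, this estimates $\operatorname{cor}(\sigma,\sigma')$ with bias $O(1/p)$ and second moment $O(p^{68})$.

*Value.* Subtract the known contribution of the isolated nodes from the output, and divide by $r$. By (16) and Proposition 4.3(ii), this determines $\operatorname{cor}(\sigma,\sigma')$ within $O(1/p)$ with probability at least $2/3$. Let $Y$ be the median of $O(\log p)$ independent runs, clipped to $[-1,1]$. Its bias is $O(1/p)$ and its second moment is at most one.

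In both cases the bias is at most $1/(8m)$ for large $d$, because $m\le\sqrt p$. Lemma 4.2 gives
$$\big(Cd(Q+1)\log d\big)^3\ge m^{k-2}p^{-68}.$$
Since $m\ge\sqrt p/2$ and $k=\lfloor\frac15\sqrt\kappa\log p\rfloor$, we conclude that $\log Q\ge c_a\sqrt\kappa\log^2d$ for all sufficiently large $d$. ∎
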